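# WORST-CASE ITERATION COUNTS OF NR-SOR INNER-ITERATION PRECONDITIONED GMRES FOR LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case number of outer iterations of BA-GMRES is determined, up to absolute constant factors, as a function of the number $l$ of NR-SOR inner iterations. The matrices have $n$ normalized columns and prescribed bounds on their singular values. The arithmetic is exact, the tolerance is small, $n$ is large relative to the other parameters, and $l$ ranges up to the number of sweeps that NR-SOR alone needs to gain a constant factor. For full column rank, the formula covers every relaxation parameter $0<\omega<2$. It is not monotone in $l$, and a single problem attains it for all $l$. If rank-deficient matrices are admitted and $\omega$ is not small, the worst-case total number of sweeps has the same order as without GMRES.

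**Key words.** least squares problems, inner-outer iteration, GMRES method, SOR method, rank-deficient problem, worst-case complexity

**AMS subject classifications.** 65F08, 65F10, 65F20, 30C85

## 1. Introduction.

Let $A\in\mathbf R^{m\times n}$ be of any rank, let $\boldsymbol b\in\mathbf R^m$, and consider the problem

$$\min_{\boldsymbol x\in\mathbf R^n}\|\boldsymbol b-A\boldsymbol x\|. \tag{1.1}$$

Morikuni and Hayami [11] precondition the BA-GMRES method [7] for (1.1) by $l$ sweeps of NR-SOR, that is, SOR for the normal equation. They prove that no breakdown occurs, and they choose $l$ and the relaxation parameter $\omega$ by experiment. We ask how many outer iterations $l$ inner iterations actually save.

The available upper bounds for this method use the spectral radius or Jordan form of the SOR matrix [11, 12], or its eigenvalue clusters [9]. They are not expressed in terms of the conditioning of $A$. The worst case is much better understood for the stationary iteration alone. Oswald [13] found the sharp order $\kappa\log n$ for optimally relaxed SOR on positive definite matrices with condition number $\kappa$. Further results for semidefinite systems, coordinate descent and Kaczmarz's method are in [14, 16, 18]. Acceleration of nonsymmetric sweeps was studied in [3, 5], and parity effects for symmetric multistep preconditioners in [1]. We know of no earlier matching upper and lower bounds in terms of $l$.

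In this paper, we give such bounds. Suppose that the columns of $A$ have norm one and that the nonzero eigenvalues of $A^{\mathsf T}A$ lie in $[\lambda,\Lambda]$, where $\lambda\le1/2$ and $\Lambda\ge4$. Put $\kappa=\Lambda/\lambda$ and $\beta=2\omega\Lambda/(2-\omega)$. Let $\omega\ge1/\Lambda$, which includes Gauss–Seidel and all overrelaxation. For a small tolerance $\varepsilon$, large $n$, and $l$ up to order $\beta\kappa\log^2n$, the worst-case number of outer iterations has the order of $\log(1/\varepsilon)$ times the following.

| Matrices | Inner iterations | Outer iterations $/\log(1/\varepsilon)$ |
|---|---|---|
| full rank | $l=1$ | $\kappa\log n$ |
| full rank | $l\ge2$ | $\dfrac{\kappa\log n}{l}+\beta\min\left\{l,\ \log n,\ \dfrac{\kappa\log^2n}{l}\right\}$ |
| any rank | $l\ge1$ | $\dfrac{\beta\kappa\log^2n}{l}$ |

Thus, additional inner iterations can increase the number of outer iterations by an unbounded factor. Rank deficiency, although it causes no breakdown, can remove the whole benefit of the outer iteration. For full rank, we also treat $\omega<1/\Lambda$, where the exponent of $\kappa$ moves continuously from $1$ to $1/2$.

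Section 2 states the theorems and proves the upper bounds. Section 3 constructs problems that attain them. Section 4 compares choices of the parameters, and Section 5 gives conclusions.

Bold letters denote vectors, $\boldsymbol a_j$ is the $j$th column of $A$, and norms are 2-norms. The constants $c,C,C_0,C_1,\dots$ are positive and absolute, as are those implied by $\lesssim$, $\asymp$ and $O(\cdot)$.

## 2. Preconditioning framework and iteration counts.

### 2.1. NR-SOR inner-iteration BA-GMRES method.

Fix $0<\lambda\le1/2$, $\Lambda\ge4$ and $0<\omega<2$. We call a real matrix $A$ with $n$ columns and any number $m\ge n$ of rows *admissible* if $\|\boldsymbol a_j\|=1$ for all $j$ and the nonzero eigenvalues of $G=A^{\mathsf T}A$ lie in $[\lambda,\Lambda]$. Write $G=L+I+L^{\mathsf T}$ with $L$ strictly lower triangular, and put

$$\sigma=\frac1\omega-\frac12,\qquad S=\frac{L-L^{\mathsf T}}2,\qquad M=\frac1\omega I+L=\sigma I+\frac12G+S.$$

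The SOR matrix is $H=I-M^{-1}G$. One sweep multiplies the residual by

$$P=I-AM^{-1}A^{\mathsf T}=(I-\omega\boldsymbol a_n\boldsymbol a_n^{\mathsf T})\cdots(I-\omega\boldsymbol a_1\boldsymbol a_1^{\mathsf T}),$$

and $PA=AH$. The preconditioner given by $l$ sweeps is $B=M^{-1}A^{\mathsf T}(I+P+\dots+P^{l-1})$, so that $AB=I-P^l$.

Let $\mathcal Q_k$ be the set of real polynomials $q$ of degree at most $k$ with $q(1)=1$. The residuals of the vectors in the Krylov subspace $\mathcal K_k(BA,B\boldsymbol b)$ are the vectors $q(P^l)\boldsymbol b$ with $q\in\mathcal Q_k$. Starting from zero, BA-GMRES selects the residual $\boldsymbol r_k$ that minimizes $\|B\boldsymbol r_k\|$. We use the stopping criterion of [11], and denote by $k_l(A,\boldsymbol b)$ the least $k$ such that

$$\|A^{\mathsf T}\boldsymbol r_k\|\le\varepsilon\|A^{\mathsf T}\boldsymbol b\|. \tag{2.1}$$

### 2.2. Worst-case number of outer iterations.

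Let $T=\frac{\Lambda-\lambda}{2\pi}(2+\log n)$, and define

$$R=\sqrt{\sigma^2+T^2},\qquad \alpha=\frac\lambda R,\qquad \beta=\frac\Lambda\sigma,\qquad \delta=\frac\sigma R,\qquad l_*=\frac1{\alpha\delta}, \tag{2.2}$$

$$\phi=\arccos\delta,\qquad p=\frac{\pi}{2\pi-2\phi}\in\left(\tfrac12,1\right). \tag{2.3}$$

The count is governed by $\chi_l=1+\chi_l'+\chi_l''$, where

$$\chi_l'=\frac{\min\{\beta,1/l\}}{\alpha},\qquad \chi_1''=0,\qquad \chi_l''=\min\left\{l\beta,\frac1\delta,\frac{l_*}l\right\}\quad(l\ge2). \tag{2.4}$$

Note that $T\ge\Lambda/4$ and $l_*\ge2T/\lambda\ge\kappa/2$. Moreover, $\beta\lesssim l_*$, $\chi_l\le1+2l_*$ and $\chi_l\lesssim\kappa/\delta$.

We assume that

$$\varepsilon\le l_*^{-6},\qquad \log n\ge C_0(1+\delta\log\kappa)\log\bigl(l_*\log(1/\varepsilon)\bigr), \tag{2.5}$$

where $C_0$ is a sufficiently large absolute constant. For fixed $\lambda,\Lambda,\omega$ and $\varepsilon=1/n$, this holds for all large $n$. If $\omega\ge1/\Lambda$, then $\delta\lesssim1/\log n$, and the second condition holds once $n\ge(l_*\log(1/\varepsilon))^C$.

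THEOREM 2.1. *Assume (2.5). For every admissible $A$ of full column rank, every $\boldsymbol b$ and every $1\le l\le l_*$,*

$$k_l(A,\boldsymbol b)\lesssim\chi_l^{\,p}\log(1/\varepsilon).$$

*There is one such problem $(A,\boldsymbol b)$ for which the reverse inequality holds for all $1\le l\le l_*$.*

THEOREM 2.2. *Assume (2.5) and $\omega\ge1/\Lambda$. For every admissible $A$ of any rank, every $\boldsymbol b$ and every $1\le l\le l_*$,*

$$k_l(A,\boldsymbol b)\lesssim\frac{l_*}{l}\log(1/\varepsilon).$$

*There is one rank-deficient problem with admissible $A$ for which the reverse inequality holds for all $1\le l\le l_*$.*

The upper bounds need only the first condition in (2.5). The lower bounds hold for every choice of iterates in $\mathcal K_k(BA,B\boldsymbol b)$, and hence also for restarted BA-GMRES.

The table in Section 1 follows from these theorems. For $\omega\ge1/\Lambda$, we have $\beta\ge1$ and $R\asymp\Lambda\log n$. In addition, $1-p\le\delta$ and $\delta\log\chi_l\lesssim1+\delta\log\kappa\lesssim1$, so that $\chi_l^p\asymp\chi_l$.

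We do not use the bound $\|B\boldsymbol r_k\|\le2\rho(H)^{kl}\|B\boldsymbol r_0\|$ of [11, Theorem 2.7], which can fail when $H$ is not normal. For two nonorthogonal columns and Young's optimal $\omega$, we have $H=\rho I+N$ with $N\ne0=N^2$. If $B\boldsymbol r_0\perp\mathcal N(N)$, then the first step gives a ratio asymptotic to $l\rho^{l-1}\|N\|$ as $l\to\infty$.

### 2.3. Convergence bounds.

Let $P_0$ be the restriction of $P$ to $\mathcal R(A)$. The first part of the next lemma is the triangular truncation estimate of Mathias [10]. The second is the argument of [13, 14].

LEMMA 2.3. *Let $A$ be admissible. Then $\|S\|\le2T$, and $\|S\|\le T$ if $A$ has full column rank. Moreover, $\|P_0\|\le e^{-c/l_*}$, and for $l\le l_*$,*

$$\|A^{\mathsf T}\boldsymbol r_k\|\lesssim l_*^3\min_{q\in\mathcal Q_k}\|q(P_0^l)\|\,\|A^{\mathsf T}\boldsymbol b\|. \tag{2.6}$$

*Proof.* Put $\theta_j=(2j-1)\pi/n$. For integers $|\mu|<n$,

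$$\operatorname{sgn}\mu=\frac1{in}\sum_{j=1}^n\cot(\theta_j/2)e^{i\mu\theta_j},\qquad \frac1n\sum_{j=1}^n|\cot(\theta_j/2)|\le\frac2\pi(2+\log n).$$

Hence, for any scalar $\gamma$, the matrix $2S$ is a linear combination of diagonal unitary conjugates of $G-\gamma I$ with these coefficients. Take $\gamma=(\Lambda+\lambda)/2$ for full rank, and $\gamma=\Lambda/2$ otherwise. This proves the bounds on $S$, and gives $\|M\|\lesssim R$.

For $\boldsymbol e\in\mathcal R(A)$ and $\boldsymbol z=M^{-1}A^{\mathsf T}\boldsymbol e$,

$$\|\boldsymbol e\|^2-\|P\boldsymbol e\|^2=2\boldsymbol z^{\mathsf T}M\boldsymbol z-\boldsymbol z^{\mathsf T}G\boldsymbol z=2\sigma\|\boldsymbol z\|^2\gtrsim\frac{\sigma\lambda}{R^2}\|\boldsymbol e\|^2.$$

This bounds $P_0$. It also gives $\|B\boldsymbol e\|\le l\|\boldsymbol e\|/\sqrt{2\sigma}$, whereas

$$\sqrt\Lambda\,\|B\boldsymbol e\|\ge\|(I-P^l)\boldsymbol e\|\gtrsim\|\boldsymbol e\|/l_*.$$

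Both $B$ and $A^{\mathsf T}$ vanish on $\mathcal R(A)^\perp$. The minimal residual property therefore gives (2.6) with the factor $l\,l_*\sqrt{\beta\kappa}\lesssim l_*^3$. ∎

The choice $q(\xi)=\xi^k$ in (2.6) proves the upper bound of Theorem 2.2. For full rank, we use the set

$$\Omega=\{\nu(g,s):\lambda\le g\le\Lambda,\ |s|\le T\},\qquad \nu(g,s)=\frac{\sigma+is-g/2}{\sigma+is+g/2}.$$

LEMMA 2.4. *The set $\{1-\nu^l:\nu\in\Omega\}$ lies in an annular sector $\{|\arg z|\le\phi,\ r_-\le|z|\le r_+\}$ with $r_+/r_-\lesssim\chi_l$.*

*Proof.* With $D=\sigma+is+g/2$, we have $\sigma\le|D|\le3R$ and

$$1-\nu=\frac gD,\qquad 1-|\nu|^2=\frac{2\sigma g}{|D|^2},\qquad \operatorname{Im}\nu=\frac{gs}{|D|^2}. \tag{2.7}$$

Thus $|\operatorname{Im}\nu|\le(1-|\nu|)\tan\phi$, and

$$|\operatorname{Im}\nu^l|\le l|\nu|^{l-1}|\operatorname{Im}\nu|\le(1-|\nu|^l)\tan\phi\le\operatorname{Re}(1-\nu^l)\tan\phi.$$

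This gives the angle. Since $\alpha/3\le|1-\nu|\le\beta$, we may take $r_+=\min\{2,l\beta\}$.

If $l|\arg\nu|\le\pi$, then

$$|1-\nu^l|\gtrsim\min\{1,l|\log\nu|\}\gtrsim\min\{1,l\alpha\}\gtrsim r_+/(1+\chi_l').$$

Otherwise, $l\ge2$ and $|1-\nu|\gtrsim\max\{\alpha,1/l\}$. By (2.7), $1-|\nu|\gtrsim\max\{\delta|1-\nu|,\ |1-\nu|^2/\beta\}$. Hence $l(1-|\nu|)\gtrsim1/\chi_l''$, and

$$|1-\nu^l|\ge1-|\nu|^l\gtrsim1/(1+\chi_l'').\qquad ∎$$

The exponent in the next lemma is the classical one for a corner; cf. [2, 6]. We include a proof because the constant must be uniform in $\phi$.

LEMMA 2.5. *There is a real polynomial $f$ of degree $O((r_+/r_-)^p)$ such that $f(0)=1$ and $|f|\le1/5$ on this annular sector.*

*Proof.* Put $\mu=1/p\in(1,2)$, and let $E_\mu(z)=\sum_{j\ge0}z^j/\Gamma(1+\mu j)$ be the Mittag-Leffler function. We claim that $|E_\mu(-z)|\lesssim1$ for $|\arg z|\le\phi$. This is clear for $|z|\le2$. Otherwise, use Hankel's formula

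$$E_\mu(-z)=\frac1{2\pi i}\int\frac{e^tt^{\mu-1}}{t^\mu+z}\,dt,$$

whose contour initially encloses all poles. Deform it to an arc of the unit circle and two rays with $2\pi/3\le|\arg t|\le\pi$. Choose the rays so that $t^\mu$ makes an angle of at least $\pi/6$ with $-z$. Then $|t^\mu+z|\ge|z|/2$ on the contour, and the integral is $O(1)$. At most two poles are crossed. They satisfy $|\arg t|\ge(\pi-\phi)/\mu=\pi/2$, so their residues $e^t/\mu$ have modulus at most one. This proves the claim.

The entire function $F(z)=\Gamma(1+\mu)(1-E_\mu(-z))/z$ thus satisfies $F(0)=1$ and $|F(z)|\le C/|z|$ in the sector, with $C\ge1$. For $\tau=r_-/(10C)$, we get $|F(z/\tau)|\le1/10$ on the annular sector. Since $\Gamma(1+\mu j)\ge(j/e)^{\mu j}$,

$$(r_+/\tau)^j/\Gamma(1+\mu j)\le e^{-j}\qquad\text{for } j\ge e^2(r_+/\tau)^p.$$

Hence, the Taylor polynomial of $F(z/\tau)$ of degree $\lceil e^2(r_+/\tau)^p\rceil$ has error at most $1/10$ for $|z|\le r_+$. ∎

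*Proof of the upper bound in Theorem 2.1.* On $\mathcal R(A)$, define $X=(A^+)^{\mathsf T}(\sigma I+S)A^+$, where $A^+$ is the pseudoinverse. Then $P_0=(X-\frac12I)(X+\frac12I)^{-1}$. By Lemma 2.3, the field of values of $X$ consists of numbers $(\sigma+is)/g$ with $\lambda\le g\le\Lambda$ and $|s|\le T$.

The Crouzeix–Palencia theorem [4] states that $\|F(X)\|\le(1+\sqrt2)\max|F|$, where $F$ is holomorphic near the field of values and the maximum is taken over that set. For $q(\xi)=f(1-\xi)$, Lemmas 2.4 and 2.5 give $\|q(P_0^l)\|<1/2$, and $q$ has degree $O(\chi_l^p)$. Insert a power of $q$ into (2.6) and use $\varepsilon\le l_*^{-6}$. ∎

## 3. Problems attaining the bounds.

The construction has three steps. We realize individual points of $\Omega$ as eigenvalues, show that residual polynomials cannot be small on these points, and take a direct sum. For a complex matrix, the sweep is defined with conjugate transposes.

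### 3.1. Prescribing an eigenvalue of the sweep.

Oswald's examples [13] are Toeplitz matrices, and geometric eigenvectors appear in the example of Sun and Ye [16]. We use circulant matrices, for which prescribing an eigenvalue is a linear condition on the spectrum of $G$.

LEMMA 3.1. *Let $0<\lambda\le1/2$, $\Lambda\ge2$, and let $d$ be odd. Suppose that*

$$\tfrac54\lambda\le g\le\tfrac34\Lambda,\qquad |s|\le\frac{\Lambda-\lambda}{2\pi}\log\frac d{C_1\kappa^2},\qquad |\nu(g,s)|\ge e^{-1}.$$

*Then there is a complex $d\times d$ matrix with unit columns and squared singular values in $[\lambda,\Lambda]$ whose sweep has the eigenvalue $\nu=\nu(g,s)$.*

*Proof.* Write $\nu=e^{-w}$, where $w=x+iy$, $0<x\le1$ and $|y|\le\pi$. Let $j$ run over the integers with $|j|\le(d-1)/2$. For real numbers $\gamma_j$ with sum $d$, put

$$G_{uv}=g_{u-v},\qquad g_\mu=\frac1d\sum_j\gamma_je^{-2\pi ij\mu/d}.$$

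This Hermitian circulant matrix has unit diagonal and eigenvalues $\gamma_j$. For the vector $\boldsymbol v=(e^{-wu/d})_{u=1}^d$, every row of $M(H-\nu I)\boldsymbol v=\boldsymbol0$ reduces to

$$(\omega^{-1}-1)(1-e^w)+\sum_{\mu=0}^{d-1}g_\mu e^{w\mu/d}=0.$$

Summing the geometric series turns this into

$$\sum_j\gamma_jc_j=\sigma,\qquad c_j=\frac1{2d}\coth\frac{w-2\pi ij}{2d}.$$

Since $\sum_jc_j=\frac12\coth(w/2)=(\sigma+is)/g$, we have to find $\gamma_j\in[\lambda,\Lambda]$ such that

$$\sum_j(\gamma_j-g)\operatorname{Re}c_j=0,\qquad s+\sum_j(\gamma_j-g)\operatorname{Im}c_j=0,\qquad \sum_j\gamma_j-d=0. \tag{3.1}$$

For $0<\operatorname{Re}z\le1/2$ and $|\operatorname{Im}z|\le\pi/2$, we have $\coth z=1/z+O(1)$ and $\operatorname{Re}\coth z\asymp\operatorname{Re}z/|z|^2$. Therefore,

$$\operatorname{Re}c_j\asymp\frac x{|w-2\pi ij|^2},\qquad |c_0|\lesssim\frac1{|w|},\qquad c_j=\frac i{2\pi j}+O\Bigl(\frac1{j^2}+\frac1d\Bigr)\quad(j\ne0).$$

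Put $J=\lceil C_2\kappa\rceil$ and $J'=\lfloor d/(8\Lambda)\rfloor$. The hypothesis forces $d\ge C_1\kappa^2$, so that $J'>J$ if $C_1$ is large compared with $C_2$. For $(\tau_1,\tau_2,\tau_3)\in[-1,1]^2\times[1/2,2]$, set

$$\gamma_j=\begin{cases}g+\tau_1\lambda|w|^2/44,&|j|\le J,\\ \frac{\Lambda+\lambda}2+\tau_2\frac{\Lambda-\lambda}2\operatorname{sgn}j,&J<|j|\le J',\\ \tau_3,&|j|>J'.\end{cases}$$

These numbers lie in $[\lambda,\Lambda]$, because $|w|^2<11$. We examine the three left-hand sides of (3.1) on opposite faces of the box.

1. At $\tau_1=\pm1$, the indices $|j|\le J$ contribute to the first expression a term with the sign of $\tau_1$ and modulus $\gtrsim\lambda x$. The other indices contribute $O(\Lambda x/J)$. For large $C_2$, the expression has the sign of $\tau_1$.

2. Pairing $j$ with $-j$ shows that the second expression equals
$$s+\tau_2\frac{\Lambda-\lambda}{2\pi}\log\frac{J'}J+O(\Lambda).$$
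Since $J'/J\gtrsim d/\kappa^2$, it has the sign of $\tau_2$ at $\tau_2=\pm1$ when $C_1$ is large.

3. Since $2J'+1\le d/(2\Lambda)\le d/4$, the third expression is nonpositive at $\tau_3=1/2$ and positive at $\tau_3=2$.

The Poincaré–Miranda theorem gives a solution of (3.1). The matrix $G^{1/2}$ has the required properties. ∎

### 3.2. Lower bounds for residual polynomials.

We use two results of potential theory.

The first is the Bernstein–Walsh inequality, combined with the fact that a continuum has capacity at least a quarter of its diameter [15, Chapter 5]. If $\deg q\le k$ and $|q|\le1$ on a continuum $K$, then

$$\frac1k\log|q(\xi)|\le\log\frac{4\max_{z\in K}|\xi-z|}{\operatorname{diam}K}. \tag{3.2}$$

The second is the Carleman–Tsuji estimate [17, Chapter III], [8, Section 8.1]. Let $u\ge0$ be continuous and subharmonic near $|z|\le2r_1$. Suppose that, for $r_0\le r\le r_1$, the function $u$ has a zero on $|z|=r$, and every arc of this circle on which $u>0$ has angle at most $\theta(r)\in[\pi,2\pi]$. Then

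$$u(0)\lesssim\exp\Bigl(-\pi\int_{r_0}^{r_1}\frac{dr}{r\theta(r)}\Bigr)\max_{|z|\le2r_1}u. \tag{3.3}$$

If $u$ vanishes at $re^{\pm i\psi}$ with $0\le\psi\le\pi/2$, we may take $\theta(r)=2\pi-2\psi$. In this case,

$$\pi/\theta(r)\ge1-\cos\psi. \tag{3.4}$$

LEMMA 3.2. *Let $0<h\lesssim1$, $0\le\eta\le1$ and $\eta\log(1/h)\lesssim1$. Consider a curve on which $|\operatorname{Im}t|$ goes from $0$ to a value $h_0\le1$ with $h_0\asymp1$, and on which*

$$0\le\operatorname{Re}t\lesssim h+\eta|\operatorname{Im}t|+|\operatorname{Im}t|^2.$$

*If $\deg q\le k$ and $|q(e^{-t})|\le1$ on this curve and on its complex conjugate, then $\log|q(1)|\lesssim kh$.*

*Proof.* Stop the curve when $|\operatorname{Im}t|$ first equals $h_0$. Its image under $e^{-t}$ is a continuum of diameter $\gtrsim1$ in the unit disc. By (3.2), the function $u(t)=k^{-1}\log^+|q(e^{-t})|$ is $O(1)$ for $|t|\le1$. This suffices if $h\gtrsim1$.

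For small $h$, every circle $|t|=r$ with $Ch\le r\le h_0/2$ contains zeros $re^{\pm i\psi}$ of $u$ with $0\le\cos\psi\lesssim h/r+\eta+r$. By (3.4), the exponent in (3.3) is at most $\log h+O(1)$. ∎

In the rest of this subsection, $\lambda,\Lambda,\sigma,T$ are independent positive parameters with $\Lambda\ge2\lambda$ and $T\ge C_3\Lambda$, where $C_3$ is large. The set $\Omega$ and the quantities (2.2)–(2.4) are defined from them, and $l\lesssim l_*$. In particular, $2\alpha\le\beta\delta\le1/C_3$. Put

$$\Omega_0=\{\nu\in\Omega:|\nu|\ge e^{-1}\}.$$

This set is symmetric about the real axis.

In the variable $\zeta=g/(\sigma+is)$, we have $\nu=(2-\zeta)/(2+\zeta)=e^{-w}$, and we write $w=x+iy$. Consider the path

$$\zeta(r)=re^{i\psi(r)},\qquad \cos\psi(r)=\max\{\delta,r/\beta\},\qquad \alpha\le r\le\beta,$$

in the closed upper half-plane, and let $w(r)$ be the corresponding value of $w$. The path has $s=-T$ for $r\le\beta\delta$, and $g=\Lambda$ afterwards. Hence it corresponds to points of $\Omega$.

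For $|\zeta|\le1/2$, we have $|dw/d\zeta-1|\le1/15$. For such $\zeta$ on the path, we also have $|\nu|\ge e^{-1}$, and $x\lesssim\operatorname{Re}\zeta$ because $e^{2x}-1=8\operatorname{Re}\zeta/|2-\zeta|^2$. Consequently,

$$y\asymp r,\quad x\lesssim\delta r+r^2/\beta\qquad\text{if }\delta\le\tfrac1{16}\text{ and }r\le\min\{\tfrac12,\tfrac\beta{16}\}. \tag{3.5}$$

LEMMA 3.3. *If $\deg q\le k$ and $|q(\nu^l)|\le1$ for all $\nu\in\Omega_0$, then $\log|q(1)|\lesssim k\chi_l^{-p}$.*

*Proof.* We bound $k^{-1}\log|q(1)|$ by constant multiples of $1$, $(\chi_l')^{-p}$ and $1/\chi_l''$ in turn.

*The constant bound.* On the part of the path with $\alpha\le r\le\alpha+\min\{\alpha,1/(4l)\}$, we have $lx\lesssim l\alpha\delta\lesssim1$. Its image under $\nu^l$ has diameter $\gtrsim\min\{1,l\alpha\}$ and lies within distance $O(\min\{1,l\alpha\})$ of $1$. Apply (3.2).

*The bound with $\chi_l'$.* Put $r_1=\frac14\min\{\beta,1/l\}$. By the constant bound, we may assume $r_1\ge\alpha$. Let $u(\zeta)=k^{-1}\log^+|q(\nu^l)|$.

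On $|\zeta|\le2r_1$, the map $\zeta\mapsto\nu^l$ multiplies distances by a factor $\asymp l$. Applying (3.2) to the image of the part $r_1\le r\le2r_1$ of the path gives $u\lesssim1$ on this disc. Furthermore, $u$ vanishes at $re^{\pm i\psi(r)}$. We thus have $\pi/\theta(r)=p$ for $r\le\beta\delta$, and $\pi/\theta(r)\ge p-r/\beta$ for larger $r$ by (3.4). Now (3.3) gives

$$u(0)\lesssim(\alpha/r_1)^p\asymp(\chi_l')^{-p}.$$

*The bound with $\chi_l''$.* Let $l\ge2$. We may assume that

$$h=1/\chi_l''=\max\{1/(l\beta),\ \delta,\ l\alpha\delta\}$$

is smaller than a suitable absolute constant. Let $y_0=\operatorname{Im}w(\alpha)\le2\alpha$, and put

$$j=\Bigl\lceil\frac{ly_0+1}{2\pi}\Bigr\rceil,\qquad Y=\frac{2\pi j}l.$$

Then $y_0\le Y-1/l$ and $Y\lesssim\alpha+1/l$. Also $Y\le\pi$: this is clear if $j=1$, and $Y\le3y_0$ if $j\ge2$.

We claim that the path reaches $y=Y$, and that until then

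$$x\lesssim\delta y+y^2/\beta. \tag{3.6}$$

If $\beta<8$, then $Y\lesssim\beta h$, and the claim follows from (3.5). If $\beta\ge8$, the path ends at $y=\pi$. The identity $\coth(w/2)=2(\sigma+is)/g$ gives $\sinh x=(\sigma/T)\sin y$ on the first part of the path. On the second part, it gives

$$\sinh x=\frac2\beta(\cosh x-\cos y)\le\frac14\sinh x+\frac{y^2}\beta.$$

Since $\sigma/T\le2\delta$, both relations imply (3.6).

Take a subarc on which $y$ runs between $Y-1/l$ and $Y$. By (3.6) and $\alpha\le\beta\delta$, it satisfies

$$lx\lesssim l\delta Y+lY^2/\beta\lesssim h.$$

In particular, it corresponds to points of $\Omega_0$. Apply Lemma 3.2 to the curve $t=lw-2\pi ij$, with $\eta=0$. ∎

The last step is the source of the nonmonotonicity. The $l$th powers of the eigenvalues wind around the origin and return close to $1$.

LEMMA 3.4. *Assume also that $\beta\ge1/4$ and $\delta\log(1/\alpha)\lesssim1$. If $\deg q\le k$ and $|q((\nu_1\nu_2)^l)|\le1$ for all $\nu_1,\nu_2\in\Omega_0$, then $\log|q(1)|\lesssim kl/l_*$.*

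*Proof.* Since $\beta\delta\le1/C_3$, the estimate (3.5) applies for $\alpha\le r\le1/64$. Consider the curve

$$t(r)=l\bigl(w(r)+\overline{w(\alpha)}\bigr).$$

Its imaginary part starts at zero and reaches a value $\gtrsim1$. By (3.5), $r\lesssim\alpha+|\operatorname{Im}t|/l$. Using $\alpha\le\beta\delta$, we obtain

$$\operatorname{Re}t\lesssim l\alpha\delta+\delta|\operatorname{Im}t|+|\operatorname{Im}t|^2.$$

Lemma 3.2 applies with $h=l\alpha\delta=l/l_*$ and $\eta=\delta$, because $\delta\log(1/h)\le\delta\log(1/\alpha)+\delta\log(1/\delta)\lesssim1$. ∎

### 3.3. Assembling the problems.

We return to the parameters of Section 2. The passage from polynomial lower bounds to direct sums is standard [6].

*Proof of the lower bound in Theorem 2.1.* Put $Q=l_*\log(1/\varepsilon)$, and let $d$ be the largest odd integer not exceeding $n/(8l_*Q)$. Mark with a hat the objects defined from $\sigma$ and

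$$\hat\lambda=\tfrac54\lambda,\qquad \hat\Lambda=\tfrac34\Lambda,\qquad \hat T=\frac{\Lambda-\lambda}{2\pi}\log\frac d{C_1\kappa^2}.$$

By (2.5), $\hat T\ge C_3\hat\Lambda$, $\hat T\asymp T$, and $0\le\log(T/\hat T)\lesssim\log Q/\log n$. Hence $\hat l_*\asymp l_*$ and $\hat\chi_l\asymp\chi_l$.

For fixed $\sigma$, the derivative of $\phi$ with respect to $\log T$ is $\sin\phi\cos\phi\le\delta$. Thus

$$|p-\hat p|\log\chi_l\lesssim(1+\delta\log\kappa)\frac{\log Q}{\log n}\lesssim1,$$

and $\hat\chi_l^{\hat p}\asymp\chi_l^p$.

For each $l\le l_*$, put $N_l=\lfloor c\chi_l^p\log(1/\varepsilon)\rfloor$ and $\Xi_l=\{\nu^l:\nu\in\hat\Omega_0\}$. For sufficiently small $c$, we have $N_l\le Q$, and Lemma 3.3 gives

$$\max_{\Xi_l}|q|\ge\varepsilon^{1/4}\qquad(q\in\mathcal Q_{N_l}). \tag{3.7}$$

Choose $N_l+1$ points of $\Xi_l$ that maximize the modulus of the Vandermonde determinant. Their Lagrange polynomials are bounded by one on $\Xi_l$. Every $q\in\mathcal Q_{N_l}$ therefore has modulus at least $\varepsilon^{1/4}/(Q+1)$ at one of these points.

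For each selected point $\nu^l$, Lemma 3.1 gives a complex matrix whose sweep has a unit eigenvector $\boldsymbol f$ with eigenvalue $\nu$. Identify $\mathbf C^d$ with $\mathbf R^{2d}$, and replace each column $\boldsymbol a$ by the two consecutive orthonormal columns $\boldsymbol a$ and $i\boldsymbol a$. This preserves the set of singular values, and it preserves the sweep as a real linear map. In particular,

$$\|q(P^l)\boldsymbol f\|=|q(\nu^l)|$$

for real polynomials $q$.

Let $A$ be the direct sum of these real blocks over all selected points and all $l\le l_*$. There are at most $2l_*Q$ blocks, so we can append an identity block to obtain exactly $n$ columns. Let $\boldsymbol b$ consist of the vectors $\boldsymbol f$, followed by zeros. Then $A$ is admissible and nonsingular. For $q\in\mathcal Q_{N_l}$,

$$\frac{\|A^{\mathsf T}q(P^l)\boldsymbol b\|}{\|A^{\mathsf T}\boldsymbol b\|}\ge\frac{\varepsilon^{1/4}}{\sqrt{2\kappa l_*Q}\,(Q+1)}\ge\frac{\varepsilon^{2/3}}{4\log^{3/2}(1/\varepsilon)}>\varepsilon. \tag{3.8}$$

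Here we used $\kappa\le2l_*$ and $\varepsilon\le l_*^{-6}$, together with $l_*\gtrsim\log n$, which makes $\varepsilon$ small. Thus $k_l(A,\boldsymbol b)>N_l$ for every $l\le l_*$. ∎

*Proof of the lower bound in Theorem 2.2.* Keep the same $d$, and apply Lemma 3.1 to the interval $[\lambda/2,\Lambda/2]$. This halves $\hat\lambda$, $\hat\Lambda$ and $\hat T$.

Given $\nu_1,\nu_2\in\hat\Omega_0$, we obtain matrices $A_1,A_2$ whose sweeps have unit eigenvectors $\boldsymbol f_1,\boldsymbol f_2$ with these eigenvalues. Choose a unitary matrix $U$ with $U\boldsymbol f_2=\boldsymbol f_1$, and form the $d\times2d$ matrix

$$[A_1,\ UA_2].$$

Its columns have norm one. Its nonzero squared singular values are the eigenvalues of $A_1A_1^*+UA_2A_2^*U^*$, and so they lie in $[\lambda,\Lambda]$. Its sweep is the product of the two sweeps, and has the eigenvector $\boldsymbol f_1$ with eigenvalue $\nu_1\nu_2$.

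Since $\omega\ge1/\Lambda$, we have $\hat\beta\ge3/8$, $\hat\delta\lesssim1/\log n$ and $\log(1/\hat\alpha)\lesssim\log n$. Lemma 3.4 therefore gives (3.7) for

$$\Xi_l=\{(\nu_1\nu_2)^l:\nu_1,\nu_2\in\hat\Omega_0\},\qquad N_l=\lfloor c(l_*/l)\log(1/\varepsilon)\rfloor.$$

Assemble the problem as before. The real blocks now have $4d$ columns, which the choice of $d$ allows. Append zero rows to make $m\ge n$. Since $\boldsymbol b\in\mathcal R(A)$, the estimate (3.8) is unchanged. ∎

## 4. Comparisons of parameter choices.

The following comparisons are consequences of the theorems and assume (2.5). Let $K_l$ be the worst-case number of outer iterations for full column rank, divided by $\log(1/\varepsilon)$.

### 4.1. Number of inner iterations.

Take $\lambda=1/2$, $\Lambda=4$ and $\omega=1$. On the single problem of Theorem 2.1, the count falls, rises and falls again.

| Order of $l$ | $1$ | $\sqrt{\log n}$ | $\log n$ | $\log^2n$ |
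|---|---|---|---|---|
| Order of $K_l$ | $\log n$ | $\sqrt{\log n}$ | $\log n$ | $1$ |

The effect is polynomial under strong overrelaxation. For the same $\lambda$ and $\Lambda$, take $2-\omega=n^{-c}$ with small $c$, and $\varepsilon=1/n$. Then $K_1\asymp\log n$, whereas $K_l\gtrsim n^c$ for $2\le l\le\log^2n$.

Ill-conditioning can produce a long plateau. If $\lambda=1/2$, $\omega=1$ and $\Lambda$ is large, then $\beta\asymp\kappa$, and

$$K_l\asymp K_1\asymp\kappa\log n\qquad\text{for }\log n\le l\le\kappa\log n.$$

Throughout this range, the additional sweeps save at most a constant factor in outer iterations.

### 4.2. Relaxation parameter and rank.

CGLS needs $O(\sqrt\kappa\log(\kappa/\varepsilon))$ iterations, each of which costs about as much as one sweep. For $\omega\ge1/\Lambda$, BA-GMRES needs order $\kappa\log n\log(1/\varepsilon)$ sweeps in the worst case, even with the best $l$.

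For $\beta\le1$, Theorem 2.1 gives

$$K_1\asymp(\kappa/\delta)^p,\qquad p=\frac{\pi}{2\pi-2\arctan(T/\sigma)}.$$

Every exponent between $1/2$ and $1$ thus occurs. The order $\sqrt\kappa$ is recovered exactly when $\omega\Lambda\log n\log\kappa\lesssim1$.

Finally, Lemma 2.3 shows that NR-SOR alone needs $O(l_*\log(1/\varepsilon))$ sweeps. For full rank and $\omega\ge1/\Lambda$, BA-GMRES with $l=1$ improves on this bound by a factor of order $\beta\log n$. On the rank-deficient problem of Theorem 2.2, it needs order $l_*\log(1/\varepsilon)$ sweeps for every $l\le l_*$.

## 5. Conclusions.

Under (2.5) and for $l\le l_*$, we determined the order of the worst-case number of outer iterations of BA-GMRES with NR-SOR inner iterations. The result covers all $0<\omega<2$ for full column rank, and $\omega\ge1/\Lambda$ for arbitrary rank. The sharp count for rank-deficient problems with $\omega<1/\Lambda$ is left open.

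The extremal matrices depend on $\omega$ and contain dense blocks, so the theorems do not conflict with the good performance on sparse problems reported in [11]. They show that this performance cannot be explained by the extreme singular values alone, and that a rule for tuning $l$ cannot assume that more inner iterations mean fewer outer iterations.
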